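# On the Marginal Likelihood of Overparameterized Latent Class Models via Orthonormalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent class models, also called naive Bayes networks with a hidden root, are the simplest probabilistic circuits with a latent variable. When a model has more classes than the data need, its marginal likelihood is governed by a *learning coefficient* that differs from half the number of parameters. Rusakov and Geiger computed this coefficient for two classes and binary variables. For general numbers of classes, model selection has relied on upper bounds. We determine it for any number of fitted classes and almost every true distribution, under a three-view condition and a uniform or sparse Dirichlet($\alpha$) prior on the class weights. Each surplus class costs exactly $\frac\alpha2\log n$, until the total penalty equals that of the saturated model. The proof orthonormalizes a few classes so that their squared Fourier transform can be marginalized, and bounds the other classes one at a time. When each variable has linearly independent class-conditional distributions, no true distribution needs to be excluded.

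## 1 Introduction

A latent class model is a mixture of fully factorized distributions over discrete variables. The Bayesian way to choose its number of classes is to compare marginal likelihoods, or *evidences*. For a regular model and $n$ samples, the log-evidence charges $\frac12\log n$ per parameter (Schwarz 1978). For a mixture with surplus classes, the charge is $\lambda\log n$, where the learning coefficient $\lambda$ depends on the singularities of the set of parameters that fit the truth (Watanabe 2009).

Rusakov and Geiger (2005) found $\lambda$ for two classes and binary variables, and left larger models open. Giving the surplus classes negligible weight yields an upper bound in general (Yamazaki and Watanabe 2003), and the singular BIC for mixtures uses bounds of this kind in place of $\lambda$ (Drton and Plummer 2017). A matching lower bound has to account for *every* way of writing the true distribution with more classes. These are the non-minimal decompositions of a tensor, for which no general classification is available.

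We avoid such a classification with a Fourier argument that has an analogue in tractable inference. Loconte and Vergari (2024) orthonormalize a circuit by QR decompositions. After squaring, its sub-circuits over marginalized variables integrate to identity matrices, whatever their internal structure. Sub-circuits over the retained variables can be evaluated without squaring. Now, the Fourier transform of the prior law of an unnormalized mixture is a product with one factor per class. This product form suggests a question: *can a few of these factors be squared and marginalized, so that the others can be treated separately?*

**Contributions.** We show that every decomposition of the truth contains a small set of classes, an *anchor*, whose squared transform can be marginalized after orthonormalization (Section 3). From this we obtain the learning coefficient for any number of fitted classes, including models with more parameters than the distribution has entries (Section 4). We then remove the exceptional set of true distributions in an important case, and state what remains open (Section 5).

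## 2 Latent Class Models and Their Evidence

Let $X_1,\dots,X_d$ be variables, where $X_i$ takes $v_i\ge2$ values, and put
$$N=\prod_i v_i,\qquad D=\sum_i(v_i-1).$$
Let $\Theta$ be the product of their probability simplices. A point $\theta=(\theta^1,\dots,\theta^d)\in\Theta$ encodes the distribution $f(\theta)=\theta^1\otimes\cdots\otimes\theta^d\in\mathbb R^N$.

**Definition 1 (Latent class model).** A parameter of the model with $r$ classes is a tuple $z=(w_h,\theta_h)_{h=1}^r$, where $w$ is a probability vector and $\theta_h\in\Theta$. It encodes
$$P(z)=\sum_{h=1}^r w_hf(\theta_h).$$

As a circuit, this is one Hadamard product layer followed by one sum layer.

We consider priors with density
$$\pi(z)\propto\psi(z)\prod_h w_h^{\alpha-1},\qquad 0<\alpha\le1 .$$
Here $\psi\ge 0$ is continuous on the compact parameter space, and is positive whenever all $\theta_h$ lie in the interior of $\Theta$. The uniform prior has $\alpha=1$ and $\psi=1$.

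The samples $x_1,\dots,x_n$ are drawn independently from a strictly positive distribution $p_*$ with $k\le r$ classes. We write $m=k(D+1)$, so that the true model has $m-1$ parameters. The evidence, relative to the true likelihood, is
$$Z_n=\int\prod_{t=1}^n\frac{P(z)(x_t)}{p_*(x_t)}\,\pi(z)\,dz .$$
It is controlled by the prior mass $V(p_*,\varepsilon)$ of the set $\{z:\|P(z)-p_*\|\le\varepsilon\}$, where the norm is Euclidean. We use $\lesssim$ for inequalities up to constants that may depend on the model, the prior and the truth.

**Proposition 1.** *Suppose that $\varepsilon^{2\lambda}\lesssim V(p_*,\varepsilon)\lesssim\varepsilon^{2\lambda}\log^C(1/\varepsilon)$ for small $\varepsilon$. Then $-\log Z_n=\lambda\log n+O_P(\log\log n)$. If $C=0$, the remainder is $O_P(1)$.*

This fact is standard (Watanabe 2009), and Appendix A.1 gives a short proof. Our structural assumption is a version of the three-view condition used for identifiability and for tensor methods (Allman, Matias, and Rhodes 2009; Anandkumar et al. 2014).

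**Definition 2 (Views).** A set of *views for $k$ classes* is a partition of the variables into three groups such that:

1. each group has at least $k$ joint values;
2. if $k\ge2$, then $D_2\ge4$, where $D_j$ is the sum of $v_i-1$ over group $j$.

A $k$-class parameter is *full-rank* if its entries are positive and, within each view, its $k$ class-conditional distributions are linearly independent.

Groups may be empty when $k=1$, so views always exist in that case. For binary variables and $k\ge2$, they exist when $d\ge2\ell+\max\{\ell,4\}$, with $\ell=\lceil\log_2k\rceil$. Since the groups can be relabeled, condition 2 excludes only finitely many cases among those satisfying condition 1.

Factorized distributions span the space of each view. Hence the full-rank parameters form an open set of full measure. Definition 2 places no condition on $r$.

## 3 Anchors and Squared Transforms

It is convenient to work with *relaxed* parameters. Their weights are non-negative but need not sum to one. Each $\theta_h$ lies in the larger set $\Theta^+$, in which the vectors $\theta^i$ sum to one and have entries at least $-1$. The map $P$ is defined as before.

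**Definition 3 (Anchor).** An *anchor* of a relaxed parameter $z$ is a set $S$ of at least $k$ classes, all of positive weight, such that the Jacobian of $\sum_{h\in S}w_hf(\theta_h)$ at $z$ has rank at least
$$m+2(|S|-k).$$

An anchor thus moves the distribution in as many directions as the true classes do, and in two more directions for each additional class it uses. Its classes need not be close to the true ones.

**Proposition 2.** *Let $p_*$ be encoded by a full-rank $k$-class parameter. Then every relaxed parameter $z$ with $P(z)=p_*$, with any number of classes, has an anchor.*

The proof is in Appendix A.2. We first select $k$ classes that are linearly independent in two views. Their Jacobian can lose rank only if some of them coincide in the third view. Each coincidence forces the presence of another class, which more than restores the loss.

The next statement is our counterpart of marginalizing an orthonormal sub-circuit.

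**Proposition 3.** *Let $F:\mathbb R^q\to\mathbb R^N$ be a polynomial map whose Jacobian at $z_0$ has rank at least $\rho$. Let $z$ be uniform on a sufficiently small box centered at $z_0$, and let $\varphi(\xi)=\mathbb E\,e^{\mathrm i\langle\xi,F(z)\rangle}$. Then, for all $L\ge1$,*
$$\int_{\|\xi\|\le L}|\varphi(\xi)|^2\,d\xi\lesssim L^{N-\rho}.$$

The proof is in Appendix A.3. A QR decomposition of the Jacobian singles out $\rho$ frequency variables. Integrating $|\varphi|^2$ over them costs only a constant, by Plancherel's identity. The nonlinear part of $F$ in the other directions enters only through a phase, which squaring removes.

## 4 An Exact Learning Coefficient

Outside an anchor, classes may collide or combine in complicated ways. In the Fourier domain, however, *each of them is a separate factor, which can be bounded without squaring*. Since $f$ is affine in each $\theta^i$, this factor decays like $\|\xi\|^{-\alpha}$ in every direction, up to logarithms. That rate matches the cost of emptying a class.

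**Theorem 1.** *Suppose the variables admit views for $k$ classes. Let $r\ge k$ and $0<\alpha\le1$. For Lebesgue-almost every true $k$-class parameter,*
$$-\log Z_n=\lambda\log n+O_P(\log\log n),$$
*where*
$$\boxed{\ \lambda=\tfrac12\min\bigl\{\,k(D+1)-1+\alpha(r-k),\ \ N-1\,\bigr\}.\ }$$

Appendix A.4 contains the proof. We average over true parameters in a small box, which adds one more factor to the Fourier transform. We then apply Proposition 3 to that factor and to the anchor.

Theorem 1 shows that the bound obtained by emptying classes is exact until it reaches the penalty of the saturated model. This happens long after the parameter count exceeds $N-1$.

For example, take ten binary variables, eight true classes and the uniform prior. With $r=94$, the model has $1033$ parameters for a simplex of dimension $1023$, yet $2\lambda=173$. The value of $2\lambda$ then grows by one per class, and reaches $1023$ at $r=944$.

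## 5 Is the Exceptional Set Needed?

Theorem 1 excludes a null set because its proof averages over the truth. The exclusion can be dropped when all nearby true distributions are related by linear changes of basis.

**Theorem 2.** *Under the assumptions of Theorem 1, let the true parameter have positive entries. Suppose that the $k$ class-conditional distributions of each single variable are linearly independent. Then the conclusion of Theorem 1 holds for this parameter. Moreover, the remainder is $O_P(1)$ in either of the following cases:*

- *$\alpha(r-k)>N-m$;*
- *$\alpha<1$ and $\alpha(r-k)<N-m$.*

The proof is in Appendix A.5. The independence hypothesis is automatic for $k=1$. Thus, for every strictly positive factorized distribution over $d$ binary variables, the uniform prior gives
$$\lambda=\tfrac12\min\{d+r-1,\ 2^d-1\}.$$
For $r=2$ and $d\ge3$, this is the value $(d+1)/2$ of Rusakov and Geiger (2005).

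**What remains open?** We do not determine $\lambda$ for $\alpha>1$, or when no views exist for the true number of classes. Outside Theorem 2, we do not describe the exceptional set. We also leave the coefficient of $\log\log n$ undetermined, except where Theorem 2 shows that it vanishes.

## 6 Related Work and Conclusion

We determined the learning coefficient of latent class models under a three-view condition, with no limit on the number of fitted classes. The closest exact results are those of Rusakov and Geiger (2005) and their extension to trees with binary hidden variables by Zwiernik (2011). Matrix models are better understood, including reduced-rank regression (Aoyagi and Watanabe 2005) and latent Dirichlet allocation (Hayashi 2021). For CP decompositions with Gaussian noise, Yoshida and Watanabe (2023) give upper bounds. A recent exact algorithm handles models with two parameters (Sergeant-Perthuis, Tsigaridas, and Tsukahara 2026). We know of no earlier exact result for latent class models with three or more variables and arbitrarily many surplus classes.

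Rousseau and Mengersen (2011) show that small Dirichlet parameters empty the surplus components of strongly identifiable mixtures. Their identifiability condition fails here already for $r=k+1$. Indeed, changing one $\theta^i$ produces a class that is exactly a linear combination of the original class and its first derivatives.

Our proof resembles the method of Loconte and Vergari (2024) in orthonormalizing, squaring and marginalizing only part of a product. We do not invoke their theorems. Bounding small-ball probabilities by Fourier integrals goes back to Esseen (1966), and combining mean-square estimates with pointwise decay is standard in harmonic analysis (Mattila 2015). Glazer and Hendel (2019) showed that repeated convolution improves the singularities of algebraic maps. The first step of Proposition 2 adapts Jennrich's uniqueness argument (Harshman 1970). Anchors are the new ingredient that makes these tools give the exact exponent.

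A natural next problem is that of deep circuits with Hadamard layers, where surplus units below the root do not contribute independent summands.

## A Proofs

**Notation.** On relaxed parameters we use the measure $\mu=\prod_hw_h^{\alpha-1}\,dw_h\,d\theta_h$. Define
$$U(p,\varepsilon)=\mu\{z:\|P(z)-p\|\le\varepsilon\},$$
and let $U_0(p,\varepsilon)$ be the same quantity with every $\theta_h$ restricted to $\Theta$.

The entries of $P(z)$ sum to the total weight $s=\sum_hw_h$. Writing $w=s\bar w$ splits the measure on weights, up to a constant, into $s^{r\alpha-1}ds$ and the Dirichlet law of $\bar w$. By restricting to $|s-1|\le\varepsilon\le\frac12$, and by rescaling, respectively, we get
$$\varepsilon\,V(p,\varepsilon)\lesssim U_0(p,2\varepsilon)\le U(p,2\varepsilon),\qquad U(sp,s\varepsilon)=s^{r\alpha}U(p,\varepsilon).\tag{1}$$

### A.1 From Prior Mass to Evidence

*Proof of Proposition 1.* Let $\hat p$ be the empirical distribution. The likelihood ratio of a distribution $p$ to $p_*$ is
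$$\exp\bigl(n\,\mathrm{KL}(\hat p\|p_*)-n\,\mathrm{KL}(\hat p\|p)\bigr).$$
Fix $K\ge1$. With probability at least $1-K^{-2}$, we have $\|\hat p-p_*\|\le K/\sqrt n$. We work on this event and let constants depend on $K$. Since KL is at most the $\chi^2$ divergence, $n\,\mathrm{KL}(\hat p\|p_*)\lesssim1$.

If $\|p-p_*\|\le n^{-1/2}$ and $n$ is large, then $p\ge p_*/2$, so also $n\,\mathrm{KL}(\hat p\|p)\lesssim1$. Hence $Z_n\gtrsim V(p_*,n^{-1/2})\gtrsim n^{-\lambda}$.

For arbitrary $p$, Pinsker's inequality gives
$$\mathrm{KL}(\hat p\|p)\ge\tfrac14\|p-p_*\|^2-\tfrac12\|\hat p-p_*\|^2 .$$
The likelihood ratio is therefore $\lesssim e^{-n\|p-p_*\|^2/4}$. Summing over dyadic shells yields
$$Z_n\lesssim\sum_{j\ge0}e^{-4^{j-2}}\,V(p_*,2^jn^{-1/2})\lesssim n^{-\lambda}\log^Cn .$$
As $K$ is arbitrary, both claims follow. ∎

### A.2 Every Decomposition Has an Anchor

*Proof of Proposition 2.* Discard the classes of weight zero. Write $f(\theta_h)=a_h\otimes b_h\otimes c_h$ according to the three views. Each of these three vectors sums to one.

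Let $A_h,B_h,C_h$ be the images of the differentials of $a_h,b_h,c_h$ with respect to $\theta_h$. They consist of vectors that sum to zero. Their dimensions are $D_1,D_2,D_3$, because each $\theta_h^i$ is a marginal of its view. Since $w_h>0$, the Jacobian columns of class $h$ span the space $T_h$ of tensors
$$\dot a_h\otimes b_h\otimes c_h+a_h\otimes\dot b_h\otimes c_h+a_h\otimes b_h\otimes\dot c_h,\tag{2}$$
where $\dot a_h\in A_h$, $\dot b_h\in B_h$ and $\dot c_h\in\mathbb Rc_h\oplus C_h$.

**Step (i): selecting $k$ classes.** The marginal of $p_*$ on the first two views is the matrix $\sum_hw_ha_hb_h^\top$. It has rank $k$, as the truth is full-rank. Expand a non-zero $k\times k$ minor by the Cauchy–Binet formula. Some term is non-zero, which gives a set $S_0$ of $k$ classes for which both $(a_h)_{h\in S_0}$ and $(b_h)_{h\in S_0}$ are linearly independent. Choose linear functionals $a_h^\vee$ and $b_h^\vee$ dual to these two families.

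Partition $S_0$ into groups according to the value of $c_h$. Let there be $t$ groups, of sizes $s_1,\dots,s_t$.

**Step (ii): the rank lost on $S_0$.** We bound the dimension of the space of tuples $(\dot a_h,\dot b_h,\dot c_h)_{h\in S_0}$ for which the tensors (2) sum to zero. Contracting such a relation with $b_h^\vee$ gives
$$\dot a_h\otimes c_h+\sum_{g\in S_0}b_h^\vee(\dot b_g)\,a_g\otimes c_g+a_h\otimes\dot c_h=0 .$$
Thus $\dot a_h$ lies in the span of $(a_g)_{g\in S_0}$. Contracting further with $a_g^\vee$, for $g\ne h$, gives
$$a_g^\vee(\dot a_h)\,c_h+b_h^\vee(\dot b_g)\,c_g=0 .$$
Distinct vectors that sum to one are linearly independent. So $a_g^\vee(\dot a_h)=0$ unless $g$ and $h$ belong to the same group. Recall also that $\dot a_h$ sums to zero and lies in $A_h$. For $h$ in group $j$, it is therefore confined to a space of dimension at most $\min\{s_j-1,D_1\}$.

The vectors $\dot a_h$ determine the relation. Indeed, if they all vanish, contracting with $a_h^\vee$ gives $\dot b_h\otimes c_h+b_h\otimes\dot c_h=0$. Summing over the second view gives $\dot c_h=0$, and then $\dot b_h=0$.

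For every integer $s\ge1$, we have $s\min\{s-1,D_1\}\le(s-1)(D_1+1)$. Summing over the groups, we find that $W_0=\sum_{h\in S_0}T_h$ satisfies
$$\dim W_0\ge m-(k-t)(D_1+1).\tag{3}$$
If $t=k$, then $S_0$ is an anchor. This covers the case $k=1$.

**Step (iii): restoring the rank.** Suppose $t<k$. The marginal of $p_*$ on the first and third views has rank $k$, so the vectors $c_h$ of all classes span at least $k$ dimensions. Those of $S_0$ span at most $t$. Choose classes $g_1,\dots,g_{k-t}$ whose vectors $c_{g_j}$ are linearly independent modulo the span of $(c_h)_{h\in S_0}$.

For $g=g_j$, define
$$E_j=(\mathbb Ra_g\oplus A_g)\otimes b_g+a_g\otimes B_g,\qquad W_j=W_{j-1}+E_j\otimes c_g .$$
Then $E_j\otimes c_g\subseteq T_g$. Also $\dim E_j=D_1+D_2+1$, because $b_g\notin B_g$.

Take a functional on the third view that equals one at $c_{g_j}$ and vanishes at $c_h$ for all $h\in S_0\cup\{g_1,\dots,g_{j-1}\}$. Contraction with it maps $E_j\otimes c_{g_j}$ onto $E_j$, and maps $W_{j-1}$ into
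$$\Delta=\operatorname{span}\{a_h\otimes b_h:h\in S_0\}.$$
Hence $W_j/W_{j-1}$ surjects onto $(E_j+\Delta)/\Delta$.

Every matrix in $E_j$ has rank at most two. The rank of a matrix in $\Delta$ is its number of non-zero coefficients, so every three-dimensional subspace of $\Delta$ contains a matrix of rank at least three. It follows that $\dim(E_j\cap\Delta)\le2$, and therefore
$$\dim W_j-\dim W_{j-1}\ge D_1+D_2-1 .$$

Let $S=S_0\cup\{g_1,\dots,g_{k-t}\}$. By (3) and $D_2\ge4$, its Jacobian has rank at least
$$m+(k-t)(D_2-2)\ge m+2(|S|-k).\qquad∎$$

Applying Proposition 2 to the true parameter itself shows that its Jacobian has rank $m$.

### A.3 Marginalizing a Squared Transform

*Proof of Proposition 3.* Split $z=(u,u')$ so that the Jacobian $J$ with respect to $u\in\mathbb R^\rho$ has full column rank at $z_0$. Factorize $J=QR$, where $Q^\top Q=I_\rho$ and $R$ is invertible.

On a small box, the derivative of $u\mapsto s=Q^\top F(u,u')$ is uniformly close to $R$. For every $u'$, this map is therefore a diffeomorphism onto a bounded set. Its Jacobian determinant is bounded away from zero, uniformly in $u'$.

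Let $\varphi_{u'}$ be the characteristic function conditional on $u'$. Write $\xi=Q\eta+\zeta$ with $Q^\top\zeta=0$. Changing variables from $u$ to $s$ gives
$$\varphi_{u'}(Q\eta+\zeta)=\int e^{\mathrm i\langle\eta,s\rangle}\,e^{\mathrm i\langle\zeta,F(u(s),u')\rangle}\,g_{u'}(s)\,ds,$$
where $g_{u'}$ is a uniformly bounded probability density. By Plancherel's identity, for every $\zeta$,
$$\int_{\mathbb R^\rho}|\varphi_{u'}(Q\eta+\zeta)|^2\,d\eta=(2\pi)^\rho\int g_{u'}(s)^2\,ds\lesssim1 .$$
The set $\{\|\zeta\|\le L\}$ has volume $\lesssim L^{N-\rho}$. We integrate over it and conclude with $|\varphi|^2\le\mathbb E_{u'}|\varphi_{u'}|^2$. ∎

### A.4 An Exact Learning Coefficient

We first bound the factor contributed by a single class.

**Lemma A.1.** *Let $w\sim\mathrm{Gamma}(\alpha,1)$, and let $\theta$ be independent and uniform on $\Theta^+$. For $\|\xi\|\ge2$, the characteristic function $\chi$ of $wf(\theta)$ satisfies*
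$$|\chi(\xi)|\lesssim\begin{cases}\|\xi\|^{-\alpha}&\text{if }\alpha<1,\\ \|\xi\|^{-1}\log^d\|\xi\|&\text{if }\alpha=1.\end{cases}$$

*Proof.* The characteristic function of $w$ at $\tau$ has modulus $(1+\tau^2)^{-\alpha/2}$. Thus
$$|\chi(\xi)|\le\mathbb E\min\{1,|\langle\xi,f(\theta)\rangle|^{-\alpha}\}.$$

For every unit vector $e\in\mathbb R^{v_i}$, we have $\Pr(|\langle e,\theta^i\rangle|\le\delta)\lesssim\delta$. To see this, project $e$ onto the vectors that sum to zero. If the projection has norm below a small constant, then $|\langle e,\theta^i\rangle|$ is bounded away from zero, because $\theta^i$ is bounded and sums to one. Otherwise, the event is a slab of width $\lesssim\delta$.

Let $\xi_i$ be the tensor $\xi$ contracted with $\theta^1,\dots,\theta^i$. Then $\xi_0=\xi$, $\xi_d=\langle\xi,f(\theta)\rangle$ and $\|\xi_i\|\lesssim\|\xi\|$. View $\xi_{i-1}$ as a matrix with $v_i$ rows, and apply the preceding bound to its largest column. This gives
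$$\Pr\bigl(\|\xi_i\|\le\delta\|\xi_{i-1}\|\ \big|\ \xi_{i-1}\bigr)\lesssim\delta .\tag{4}$$

**Case (i): $\alpha<1$.** By (4), $\mathbb E[\|\xi_i\|^{-\alpha}\mid\xi_{i-1}]\lesssim\|\xi_{i-1}\|^{-\alpha}$. Iterating $d$ times proves the claim.

**Case (ii): $\alpha=1$.** With $x=\|\xi_{i-1}\|$, inequality (4) gives
$$\mathbb E\bigl[\min\{1,\|\xi_i\|^{-1}\}\mid\xi_{i-1}\bigr]\lesssim\int_0^1\min\Bigl\{1,\frac1{sx}\Bigr\}\,ds\lesssim\min\{1,x^{-1}\}\log(2+x).$$
Since $\log(2+x)\lesssim\log\|\xi\|$, we can again iterate. ∎

Put $\kappa_0=m+\alpha(r-k)$ and $\kappa=\min\{\kappa_0,N\}$. The value of $\lambda$ in Theorem 1 is $(\kappa-1)/2$.

**Lemma A.2.** *Let $y_0$ be a full-rank $k$-class parameter. For every sufficiently small box $O_*$ of relaxed $k$-class parameters centered at $y_0$, and for all small $\varepsilon$,*
$$\int_{O_*}U(P(y),\varepsilon)\,dy\lesssim\varepsilon^\kappa\log^C(1/\varepsilon)$$
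*for some constant $C$. One may take $C=0$ if $\kappa_0>N$, or if $\alpha<1$ and $\kappa_0<N$.*

*Proof.* **Step (i): localizing the anchors.** The set of relaxed $z$ with $P(z)=P(y_0)$ is compact, because the total weight is fixed. At each of its points, choose an anchor $S$ by Proposition 2. Then choose an open box $O$ around the anchor's parameters $z_S$, on which the weights are bounded away from zero and Proposition 3 applies.

Finitely many of the open sets $\{z:z_S\in O\}$ cover this compact set. The preimage under $P$ of a closed ball is also compact. Hence there is $\delta>0$ such that the same sets cover all $z$ with $\|P(z)-P(y_0)\|\le\delta$.

Take $\varepsilon\le\delta/2$. Take $O_*$ small enough that Proposition 3 applies to it and that $\|P(y)-P(y_0)\|\le\delta/2$ on it. It suffices to bound the contribution of one pair $(S,O)$.

**Step (ii): passing to frequencies.** All weights in the event of interest are bounded. There, $\mu$ is at most a constant times the following probability law: $z_S$ is uniform on $O$, and the other classes are independent and distributed as in Lemma A.1. With $y$ independent and uniform on $O_*$, the contribution is $\lesssim\Pr(\|P(z)-P(y)\|\le\varepsilon)$.

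Let $\varphi_S$ and $\varphi_*$ be the characteristic functions of $\sum_{h\in S}w_hf(\theta_h)$ and of $P(y)$. Bound the indicator of $\|x\|\le\varepsilon$ by $e^{1/2}e^{-\|x\|^2/(2\varepsilon^2)}$, and write this Gaussian as a Fourier integral. The probability is then
$$\lesssim\varepsilon^N\int_{\mathbb R^N}|\varphi_S(\xi)|\,|\varphi_*(\xi)|\,|\chi(\xi)|^{r-|S|}\,e^{-\varepsilon^2\|\xi\|^2/2}\,d\xi.\tag{5}$$

**Step (iii): squaring two factors.** Apply Proposition 3 to $\varphi_S$ with $\rho=m+2(|S|-k)$, and to $\varphi_*$ with $\rho=m$. The Cauchy–Schwarz inequality gives
$$\int_{\|\xi\|\le2L}|\varphi_S||\varphi_*|\,d\xi\lesssim L^{N-m-(|S|-k)}\le L^{N-m-\alpha(|S|-k)}.$$
On the shell $L\le\|\xi\|\le2L$, with $L\ge2$, Lemma A.1 gives
$$|\chi|^{r-|S|}\lesssim L^{-\alpha(r-|S|)}\log^{C_0}L,$$
where $C_0=dr$ if $\alpha=1$ and $C_0=0$ otherwise. The size of the anchor cancels in the product of these two bounds. So (5) is
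$$\lesssim\varepsilon^N\Bigl(1+\sum_{j\ge1}2^{j(N-\kappa_0)}\,j^{C_0}\,e^{-\varepsilon^24^j/2}\Bigr).$$
This is $\lesssim\varepsilon^{\kappa_0}\log^{C_0}(1/\varepsilon)$ if $\kappa_0<N$. It is $\lesssim\varepsilon^N\log^{C_0+1}(1/\varepsilon)$ if $\kappa_0=N$, and $\lesssim\varepsilon^N$ if $\kappa_0>N$. ∎

**Lemma A.3.** *For every full-rank truth, $V(p_*,\varepsilon)\gtrsim\varepsilon^{\kappa-1}$ for small $\varepsilon$.*

*Proof.* Let $y_0=(w_h^*,\theta_h^*)_{h\le k}$ be the true parameter.

**Case (i): $\kappa_0\le N$.** This is the known argument of emptying classes. Keep $\theta_1,\dots,\theta_k$ and $w_1,\dots,w_{k-1}$ within $\varepsilon$ of their true values. Give each surplus class a weight in $[0,\varepsilon]$ and a parameter in a fixed closed ball in the interior of $\Theta$. This set has prior mass $\gtrsim\varepsilon^{m-1+\alpha(r-k)}$, and $\|P(z)-p_*\|\lesssim\varepsilon$ on it.

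**Case (ii): $\kappa_0>N$.** Put $e=N-m$. Since $\alpha\le1$, we have $r-k\ge e+1$. Let $T$ be the column space of the Jacobian at $y_0$, and let $\bar f(\theta)$ be the image of $f(\theta)$ in the $e$-dimensional space $\mathbb R^N/T$.

We claim that there are interior points $\theta_{k+1},\dots,\theta_r$ whose images span $\mathbb R^N/T$ and satisfy a linear relation with all coefficients positive. This is trivial for $e=0$, so let $e\ge1$.

First, zero lies in the interior of the convex hull of $\bar f(\Theta)$. Otherwise, some non-zero $\xi\perp T$ would satisfy $\langle\xi,f(\theta)\rangle\ge0$ on $\Theta$. Evaluating at the vertices of $\Theta$ shows that $\xi$ has non-negative entries. But $f(\theta_1^*)\in T$ has positive entries, which forces $\xi=0$.

Next, draw an infinite sequence of independent uniform points of $\Theta$. Almost surely they are interior and dense. Almost surely, any $e$ of their images are also linearly independent, since $\langle\xi,f(\theta)\rangle$ is a non-zero polynomial whenever $\xi\ne0$. By density, zero is a convex combination of finitely many images. By Carathéodory's theorem, $e+1$ of them suffice. By independence, all $e+1$ coefficients are positive and these images span. Any further points can be given small positive coefficients, compensated by perturbing the first $e+1$. This proves the claim.

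Now consider
$$F(y,u)=P(y)+\sum_{h>k}u_hf(\theta_h).$$
It is a submersion at $(y_0,0)$. By the claim, the tangent space of the level set $F=p_*$ contains a vector whose $u$-entries are all positive. Follow a short curve in the level set in that direction. We reach a parameter $z$ with positive entries, with $P(z)=p_*$, and with Jacobian of rank $N$.

The weights of $z$ sum to one. On normalized parameters, $P$ is therefore a submersion at $z$ into the $(N-1)$-dimensional simplex. The prior is bounded below near $z$, so $V(p_*,\varepsilon)\gtrsim\varepsilon^{N-1}$. ∎

*Proof of Theorem 1.* By Lemma A.2, for some $j_0$,
$$\int_{O_*}\sum_{j\ge j_0}2^{j\kappa}\,j^{-C-2}\,U(P(y),2^{-j})\,dy<\infty .$$
The sum is thus finite for almost every $y\in O_*$. Since $U$ is monotone in $\varepsilon$, each such $y$ satisfies
$$U(P(y),\varepsilon)\lesssim\varepsilon^\kappa\log^{C+2}(1/\varepsilon).$$

By the scaling identity in (1), this property is unchanged when all true weights are multiplied by a positive constant. Fubini's theorem then shows that it holds for almost every normalized parameter near $y_0$. Countably many such neighborhoods cover the full-rank parameters, which have full measure.

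For these parameters, (1) and Lemma A.3 give
$$\varepsilon^{\kappa-1}\lesssim V(p_*,\varepsilon)\lesssim\varepsilon^{\kappa-1}\log^{C+2}(1/\varepsilon).$$
Proposition 1 completes the proof. ∎

### A.5 Is the Exceptional Set Needed?

*Proof of Theorem 2.* The true parameter $y_0=(w_h^*,\theta_h^*)_{h\le k}$ is full-rank, because independence of the marginals on one variable implies independence in any view containing it.

Let $y=(w'_h,\theta'_h)_{h\le k}$ lie in a small box $O_*$ around $y_0$. By the independence hypothesis, we can define linear maps $G_i$ on $\mathbb R^{v_i}$ by
$$G_1(\theta_h^*)^1=\frac{w'_h}{w_h^*}(\theta'_h)^1,\qquad G_i(\theta_h^*)^i=(\theta'_h)^i\quad(i\ge2).$$
We let each $G_i$ act as the identity on the orthogonal complement of the true vectors. These maps tend to the identity as $y\to y_0$. Their Kronecker product $G$ satisfies $Gp_*=P(y)$.

Apply the following change of variables $\Gamma$ to every class of the fitted model:
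$$w\mapsto w\prod_i\mathbf 1^\top G_i\theta^i,\qquad\theta^i\mapsto\frac{G_i\theta^i}{\mathbf 1^\top G_i\theta^i}.$$
For small $O_*$, the map on $\theta$ is injective, is $C^1$-close to the identity, and sends $\Theta$ into $\Theta^+$. The factor multiplying $w$ lies in $[\frac12,2]$, and $\|G\|\le2$. Thus $\Gamma$ distorts $\mu$ by at most a constant factor, uniformly in $y$. Since $P(\Gamma z)=GP(z)$, we obtain
$$U_0(p_*,\varepsilon)\lesssim U(P(y),2\varepsilon)\qquad\text{for all }y\in O_* .$$

Average over $y$, and apply Lemma A.2 and (1). This gives
$$V(p_*,\varepsilon)\lesssim\varepsilon^{\kappa-1}\log^C(1/\varepsilon),$$
with $C=0$ in the two cases listed in the theorem. Lemma A.3 and Proposition 1 finish the proof. ∎
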